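# Counterfeit Noise: Every ergodic system of smaller positive entropy can show the finite-order polyspectra of an aperiodic hidden Markov process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Power spectra and polyspectra are measured in the hope of learning what kind of system produced a signal. Examples show that they can miss structure. Here we show that they can miss the entire dynamics, apart from a bound on entropy. Let $X$ be the output of an irreducible aperiodic finite-state hidden Markov model, and fix an order $k$. We prove that every ergodic system whose entropy is positive and smaller than that of $X$ is isomorphic to a process with exactly the $k$-point distributions of $X$, at all separations. The same holds on $\mathbb Z^d$ for finite-window functions of Bernoulli Gibbs fields with finitely many spin values and summable interactions. Two consequences follow. First, we classify the positive-entropy systems compatible with the $k$-point distributions of a finite irreducible Markov chain, and the answer is the same for every $k\ge2$. Second, every ergodic system of positive entropy is isomorphic to a $k$-wise independent Gaussian noise. The observables that achieve these disguises are measurable and depend on $k$.

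## I. Introduction

An experiment rarely shows a system directly. It shows one observable, and usually only a summary of that: a power spectrum, a diffraction pattern, perhaps a bispectrum. A model is accepted when it reproduces the summary. Suppose the agreement is perfect, at every separation and through any chosen order of correlation. What has been learned about the system?

Riechers and Crutchfield [1] gave reason for doubt. They computed the polyspectra of hidden Markov models (HMMs) and showed that highly structured processes can have flat spectra. Their content-preserving whitening hides a binary message by writing each bit as the parity of a random block. That operation stretches time, consumes fresh randomness, and adds a periodic read frame. Its output contains the message but is in general a different system. This leaves open which systems can *themselves* produce given correlations.

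For an aperiodic HMM, we show that every ergodic system of smaller positive entropy can. No randomness is added, time is not stretched, and no information is lost: the observed sequence determines the system's state. A system with hidden quasiperiodic order qualifies, and so does a chaotic map with almost no entropy.

Section II fixes definitions and reviews earlier work. Section III states and proves the main theorem. Section IV draws consequences for Gaussian noise, ion channels, crystals, and magnets. Section V records the limits of the results, and Sec. VI concludes. The appendices prove the supporting lemmas.

## II. What Do Correlations Record?

### A. Counterfeits

A *system* is a measure-preserving action $(T^t)_{t\in\mathbb Z^d}$ on a standard probability space. Time series have $d=1$. A measurable observable $X_0$ gives a *process* $X_t=X_0\circ T^t$. The process is a *generator* if it determines the state almost surely, so that process and system are isomorphic. We write $h(\cdot)$ for entropy per site, in nats, and $Q_n=\{-n,\dots,n\}^d$.

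*Noise* means an independent, identically distributed (IID) field. A system isomorphic to one is *Bernoulli*. A process is *built from $Z$ and noise* if it is a measurable, translation-equivariant function of $Z$ and of noise independent of $Z$.

**Definition 1.** A process $X'$ is an *order-$k$ counterfeit* of $X$ if $X'_F$ and $X_F$ have the same law for every set $F\subset\mathbb Z^d$ of at most $k$ sites.

The diameter of $F$ is unrestricted. A counterfeit therefore shares every $(g_0,\dots,g_K)$-polyspectrum of Ref. [1] with $K<k$, for all choices of the functions $g_i$. It also shares the dependence functions $D_L$ introduced there, for $L\le k$.

### B. Earlier Impostors

Individual counterfeits have a long history. Höffe and Baake [2] observed that the Rudin–Shapiro chain diffracts like a fair coin, and Baake and Grimm [3] filled in all intermediate entropies. Flaminio [4] constructed mixing $k$-wise independent processes of zero entropy. Courbage and Hamdan [5] constructed non-Markovian processes with the $k$-point laws of a Markov chain. In each case the underlying system is produced by the construction.

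Ergodic theory has also asked what can be observed in a system given in advance. Sinai's theorem [6] finds any Bernoulli process inside any ergodic system with at least as much entropy. Below that threshold, Krieger's theorem [7] supplies a generator on the same alphabet. Grillenberger and Krengel [8] showed how to prescribe, in addition, the generator's law on one finite window; see also Ref. [9]. Theirs is the closest predecessor of our theorem, which prescribes the laws on all $k$-point sets at once.

### C. Models to Imitate

We consider two kinds of hidden field $S$.

- **Markov.** Here $d=1$ and $S$ is a stationary irreducible Markov chain with finitely or countably many states.
- **Gibbs.** Here $S$ is a stationary ergodic Gibbs field on $\mathbb Z^d$ with finitely many spin values. Its interaction $\Phi$ is translation invariant and, for some $r$,
$$\sum_{\Delta\ni0,\ \operatorname{diam}\Delta>r}\|\Phi_\Delta\|_\infty<\infty .$$
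Diameters are in the maximum norm. Terms of diameter at most $r$ may take the value $+\infty$.

A *target* is a finite-valued process $X_t=g(S_{t+Q_m})$. This includes HMMs with random finite-valued emissions, since the emission can be added to the hidden state.

**Definition 2.** A *backbone* of $S$ is a zero-entropy factor $Z$ such that $S$, jointly with $Z$, can be built from $Z$ and noise.

A Bernoulli field has the one-point system as a backbone. For a Markov chain of period $\ell$ we always take the backbone to be its cyclic class, a rotation on $\ell$ points (App. A). In particular, an aperiodic chain has a trivial backbone.

### D. Three Structure Theorems

We use the following known results. Appendix E comments on their $\mathbb Z^d$ forms.

- **Isomorphism** (Ornstein; Ornstein and Weiss [10]). Bernoulli systems of equal entropy are isomorphic.
- **Relative factors** (Thouvenot [11]). Let $Y_0$ be ergodic with finite positive entropy, and let $K$ be a finite-valued process built from $Y_0$ and noise. Then the system $Y_0\vee K$ that they generate is isomorphic to $Y_0\times B$ with $B$ Bernoulli, possibly trivial.
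- **Weak Pinsker** (Austin [12]). Let $Y$ be ergodic with positive entropy, $Z$ a finite-entropy factor, and $\epsilon>0$. Then $Y\cong Y_0\times B$, where $B$ is Bernoulli, $Y_0$ contains $Z$, and $h(Y_0)<h(Z)+\epsilon$.

An ergodic system of positive entropy is free. Indeed, if some $T^u$ with $u\ne0$ fixed a set of positive measure pointwise, it would be the identity, and the entropy would vanish. If the entropy is also finite, the system has a finite-valued generator [7].

## III. Universal Disguise

**Theorem 1.** *Let $X$ be a target whose hidden field has backbone $Z$, and let $k\ge1$. Let $Y$ be any ergodic system that has $Z$ as a factor and satisfies*
$$0<h(Y)<h(X).$$
*Then $Y$ has a generator that is an order-$k$ counterfeit of $X$.*

For aperiodic chains and Bernoulli Gibbs fields the condition on $Z$ is empty. For a directly observed Markov chain, the theorem gives a classification.

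**Corollary 1.** *Let $X$ be a finite irreducible Markov chain of period $\ell$, and let $k\ge2$. An ergodic system $Y$ of positive entropy is isomorphic to an order-$k$ counterfeit of $X$ if and only if either $Y\cong X$, or $h(Y)<h(X)$ and $Y$ has the $\ell$-point rotation as a factor.*

*Proof.* Sufficiency follows from Theorem 1. Conversely, a counterfeit $X'$ uses only allowed transitions, so its cyclic class is an $\ell$-point rotation. Also $h(X')\le H(X'_1\mid X'_0)=h(X)$. Equality makes $X'$ Markov, and then it has the law of $X$. ∎

Thus higher-order correlations exclude no positive-entropy system that the chain's two-point laws admit.

The proof of Theorem 1 has four steps. We cut $X$ into conditionally independent cells and give each cell a low-entropy twin. The choice between original and twin is then invisible at order $k$. We use that choice both to transmit a small system without error and to tune the entropy.

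### A. Screens and Twins

**Lemma 1.** *Let $X$ be a target and $\epsilon>0$. There is a finite-valued process $W$, built from $S$ and noise, that equivariantly determines a partition of $\mathbb Z^d$ into finite cells, with these properties:*

1. *$H(W_0)<\epsilon$ and $\Pr(|C(0)|<1/\epsilon)<\epsilon$, where $C(t)$ is the cell containing $t$.*
2. *Given $W$, the words $X_C$ on different cells are independent.*
3. *$W$ determines the backbone, if $S$ has one.*

*Proof.* See App. A.

We call $W$ a *screen*. A large cell supports exponentially many words but imposes only polynomially many $k$-point constraints. Most of its randomness can therefore be removed. The map $\varphi$ below is the identity for Theorem 1; the general case is needed in Sec. IV B.

**Lemma 2.** *Let $\varphi$ be a map on the alphabet of a target $X$, let $0<h<h(\varphi(X))$, and let $k\ge2$. Replace $X$ by its process of $Q_n$-windows for a suitable $n$, with $\varphi$ acting symbol by symbol. Then there are finite-valued processes $W$ and $\widetilde X$, built from $S$ and noise, such that $W$ determines a partition into finite cells and the backbone, if any, and:*

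1. *Given $W$, the pairs $(X_C,\widetilde X_C)$ are independent, and $X_C$ and $\widetilde X_C$ have the same law on every set of at most $k$ sites.*
2. *$h(\widetilde X)<h/2$.*
3. *For some symbol $a$, the process $N_t=\mathbf 1\{\varphi(X_t)=a\}$ has positive entropy, is determined by $W$, and equals $\mathbf 1\{\varphi(\widetilde X_t)=a\}$.*

*Proof.* See App. B.

### B. Signaling Without Error

An observer can tell a long stretch of $X$ from one of $\widetilde X$, but only with some probability of error. An isomorphism allows none. The next lemma removes the errors. Error-free stationary coding over noisy channels goes back to Gray, Ornstein, and Dobrushin and to Kieffer [13]; we prove directly the version needed here.

**Lemma 3.** *In an ergodic system, let $A_1,A_2,\dots$ be disjoint events of probabilities $\rho_j>0$, and let $J$ be an event with $\Pr(J\mid A_j)\le1/32$ for all $j$. Call $t$ a* slot of class $j$ *if $T^t\omega\in A_j$, and* jammed *if $T^t\omega\in J$. Let $V$ be a finite-valued process in the system that has a nontrivial IID coordinate and satisfies*
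$$h(V)<\kappa\rho_1,\qquad \kappa=2^{-d-6}.$$
*Then there are binary processes $b^1,b^2,\dots$, each a finite-window function of $V$, with the following property. Suppose a binary process $O$ in the system satisfies $O_t=b^j_t$ at every unjammed slot $t$ of class $j$, for every $j$. Then $O$, together with the positions and classes of the slots, determines $V$.*

*Proof.* See App. C.

### C. An Invisible Switch

**Lemma 4.** *Let $X$ be a target whose hidden field has backbone $Z$. Let $\varphi$ be a map on its alphabet, $0<h<h(\varphi(X))$, and $k\ge1$. There is a $c>0$ with the following property. Suppose $Y_0$ is ergodic, has $Z$ and a nontrivial IID process as factors, and satisfies $h(Y_0)<c$. Then there are processes $X^\theta$, $0\le\theta\le1$, built from $Y_0$ and noise, such that:*

1. *For $|F|\le k$, the law of $X^\theta_F$ given $Y_0$ is the law of $X_F$ given $Z$.*
2. *$\varphi(X^\theta)$ determines $Y_0$.*
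3. *$\Pr(X^\theta_0\ne X^{\theta'}_0)\le|\theta-\theta'|$ and $h(X^1)<h<h(\varphi(X^0))$.*

*Proof.* See App. D.

We also use Fano's inequality. If processes $K,K'$ on an alphabet $\mathcal A$ differ at the origin with probability at most $\beta\le1/2$, then
$$|h(K)-h(K')|\le-\beta\log\beta-(1-\beta)\log(1-\beta)+\beta\log|\mathcal A| .\tag{1}$$
The same bound holds after joining both processes with a common finite-entropy system.

*Proof of Theorem 1.* Apply Lemma 4 with $\varphi$ the identity and $h=h(Y)$. The weak Pinsker theorem gives
$$Y\cong Y_0\times B,\qquad Z\subset Y_0,\qquad h(Y_0)<\min(c,h).$$
By the isomorphism theorem, we can split off a very small Bernoulli factor of $B$ and move it into $Y_0$. So we may assume that $Y_0$ has a nontrivial IID factor.

Take the processes $X^\theta$ of Lemma 4. By property 1, each is an order-$k$ counterfeit. By property 3 and Eq. (1), $h(X^\theta)$ is continuous in $\theta$ and equals $h$ for some $\theta$. Fix that value.

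By property 2, the system generated by $X^\theta$ is $Y_0\vee X^\theta$. Thouvenot's theorem identifies it with $Y_0\times B'$, where $B'$ is Bernoulli and
$$h(B')=h-h(Y_0)=h(B).$$
Hence $B'\cong B$, and $X^\theta$ is isomorphic to $Y$. ∎

### D. Fields Without a Backbone

An ergodic Gibbs field is not guaranteed to have a backbone. A system of arbitrarily small entropy can take its place.

**Theorem 2.** *Let $X$ be any target, $k\ge1$, $0<h<h(X)$, and $\epsilon>0$. There is an ergodic system $Z$ with $h(Z)<\min(\epsilon,h)$ such that every ergodic extension of $Z$ with entropy $h$ is isomorphic to an order-$k$ counterfeit of $X$.*

*Proof.* Appendix D chooses $W$, $\widetilde X$, and $c$ without reference to $Z$. Afterwards it uses only two facts: $W$ determines $Z$, and $(W,X,\widetilde X)$ can be built from $Z$ and noise.

The process $W$ has positive entropy, since it determines $N$. The weak Pinsker theorem writes it as $Z\times B$ with $h(Z)<\min(\epsilon,c,h)$. Given $W$, each pair $(X_C,\widetilde X_C)$ can be sampled from a uniform noise variable at the lexicographically first site of $C$. Both facts therefore hold for this $Z$, and the proof of Theorem 1 applies unchanged. ∎

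## IV. Disguised Physical Structure

### A. Chaos as Gaussian Noise

A common test for nonlinear structure asks whether the higher cumulant spectra vanish. Through a suitable observable, every ergodic system of positive entropy passes any fixed finite set of such tests.

**Corollary 2.** *Let $Y$ be ergodic with positive, possibly infinite, entropy, and let $k\ge2$.*

1. *$Y$ has a generator whose values at any $k$ distinct sites are independent standard Gaussians.*
2. *Let $P$ be an even, integrable, almost everywhere positive spectral density. Then $Y$ has a real-valued generator whose joint moments through order $k$ are those of the centered Gaussian process with spectrum $P$.*

*Proof.* The weak Pinsker and isomorphism theorems give $Y\cong\prod_{i\ge1}Y_i$ with $0<h(Y_i)<\log2$ for all $i$. Theorem 1, applied to fair bits, gives each $Y_i$ a $k$-wise independent fair binary generator $\xi^i$. Then $u_t=\sum_i2^{-i}\xi^i_t$ is uniform on $[0,1]$, $k$-wise independent, and generates $Y$. Applying the Gaussian quantile function gives the process $\gamma$ of part 1.

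For part 2, take $k$ even. Let $a_t$ be the Fourier coefficients of $\sqrt P$, and put $X'_t=\sum_sa_{t-s}\gamma_s$. Finite partial sums have Gaussian joint moments through order $k$. The series thus converges in $L^k$ and has the required moments. Since $P>0$ almost everywhere, the closed linear span of the $X'_t$ contains every $\gamma_s$. So $X'$ generates. ∎

### B. Analog Outputs and Ion Channels

The HMMs of Ref. [1] may emit from arbitrary distributions on $\mathbb C$. The theorem extends to them. Here $h(X)$ is the supremum of the entropy rates of finite quantizations of the output, and it may be infinite.

**Theorem 3.** *Let $X$ be the output of an irreducible finite-state HMM of period $\ell$, with arbitrary emission laws, and let $k\ge1$. Every ergodic system $Y$ that has the $\ell$-point rotation as a factor and satisfies $0<h(Y)<h(X)$ has a generator that is an order-$k$ counterfeit of $X$.*

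*Proof.* Choose a finite quantization of the output with entropy above $h=h(Y)$. Let $\Sigma_t$ be the pair consisting of the hidden state and the quantized output, and let $\varphi$ extract the second entry. Then $\Sigma$ is a finite irreducible chain of period $\ell$. We can write $X_t=\Psi(\Sigma_t,u_t)$, where $u$ is independent uniform noise and $\Psi(s,\cdot)$ always has quantized value $\varphi(s)$.

Apply Lemma 4 to $\Sigma$, and write $Y\cong Y_0\times B$ as in the proof of Theorem 1. The Bernoulli factor moved into $Y_0$ is independent of $Z$. By the proof of Corollary 2, it carries a $k$-wise independent uniform process $u'$. Put $X'_t=\Psi(\Sigma^\theta_t,u'_t)$.

For $|F|\le k$, property 1 shows that $\Sigma^\theta_F$ has the correct law and is independent of $u'$. So $X'$ is a counterfeit. It determines $\varphi(\Sigma^\theta)$, hence $Y_0$, hence $u'$. It therefore generates exactly $Y_0\vee K^\theta$, where $K^\theta_t$ is the first state $s$, in a fixed ordering, with $\Psi(s,u'_t)=X'_t$.

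The process $K^\theta$ is finite-valued and changes with $\theta$ only where $\Sigma^\theta$ does. Thus $h(Y_0\vee K^\theta)$ is continuous in $\theta$. It lies between $h(\varphi(\Sigma^\theta))$ and $h(\Sigma^\theta)$, so it equals $h$ for some $\theta$. Conclude as in Theorem 1. ∎

For example, consider the potassium-channel model of Ref. [1] at fixed voltage, with continuous-valued current. It is aperiodic and has $h(X)=\infty$. Its $k$-point distributions are therefore produced by a generator of every ergodic system of finite positive entropy.

### C. Crystals and Magnets

Reference [1] studies a close-packed crystal in which layer $A$ is followed by $B$ or $C$ with equal probability, and both are followed by $A$. It exhibits infinitely many stackings with this crystal's diffraction pattern. The stacking is a Markov chain of period two, with entropy half a bit per layer. Corollary 1 lists all ergodic positive-entropy systems that share its $k$-point layer statistics, for any $k\ge2$. They are the chain itself and the systems with eigenvalue $-1$ and less than half a bit per layer.

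Similarly, the plus phase of the ferromagnetic nearest-neighbor Ising model is Bernoulli at every temperature [14]. Its correlation functions through order $k$, critical ones included, are shown by a generator of every ergodic $\mathbb Z^d$-system of smaller positive entropy.

For $k\ge2$ this threshold is sharp. A counterfeit has the same energy density as the Ising phase. By the variational principle [15], its entropy is no larger, with equality only if it is itself a Gibbs state of the model.

## V. Anything Left to Detect?

The results have three limits.

First, the observable is only measurable, and it depends on $k$. We claim no smoothness and no efficient decoding. For a fixed observable, the distributions of all orders together do determine the process.

Second, positive entropy cannot be dropped. Every square-integrable observable of an irrational rotation has pure point spectrum, so none counterfeits a fair coin even at order two. Some zero-entropy systems do succeed [4], and we do not classify them.

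Third, the proof needs the exact conditional independence of Lemma 1. We do not know whether Theorem 1 holds for every finite-valued Bernoulli process $X$.

## VI. Conclusion

We asked what perfect agreement with a model's finite-order correlations reveals about the underlying system. For a finite irreducible Markov chain, and among ergodic systems of positive entropy, it reveals the chain's periodic factor and an upper bound on entropy. Only when that bound is attained does it identify the system. For aperiodic HMMs and Bernoulli Gibbs fields, every ergodic system of smaller positive entropy remains a candidate. Any stronger inference from finite-order polyspectra must rest on further assumptions, such as a bound on memory or regularity of the observable.

## Appendix A: Proof of Lemma 1

### 1. Markov chains

We first check that the cyclic class $Z$ is a backbone. Realize the chain as $S_t=f_t(S_{t-1})$. Here the values $f_t(s)$ follow the transition law, are independent over $t$ and $s$, and are independent of the past. Since $S_{-n}$ determines $Z$ for every $n$, the noise $f$ is independent of $Z$.

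Start a second trajectory at time $-n$ from a fixed representative of the class of $S_{-n}$, using the same maps. The two trajectories move independently until they meet. They meet almost surely, since the product chain on pairs in a common class is irreducible and positive recurrent. The law of the waiting time does not depend on $n$. Thus $S_0$ is a limit in probability of functions of $(Z,f)$.

For the screen, replace $S$ by its chain of windows, so that $X_t$ is a function of $S_t$. Fix a state $s$, take uniform noise $U$, and set
$$W_t=\mathbf 1\{S_t=s,\ U_t<q\}.$$
A cell runs from one $1$ of $W$ to just before the next. These $1$s are the visits of the Markov chain $(S_t,\mathbf 1\{U_t<q\})$ to a single state. Its excursions are independent given the visit times, which proves property 2. Any visit reveals the cyclic class, which proves property 3. Property 1 holds for small $q>0$.

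### 2. Gibbs fields

We remove long interactions with auxiliary bonds, in the manner of Edwards and Sokal [16]. Fix $R\ge\max(r,m,1)$ with $|Q_R|\ge1/\epsilon$. Call a finite set $\Delta$ *long* if its diameter exceeds $R$, and *short* otherwise. For long $\Delta$, put
$$\psi_\Delta=\|\Phi_\Delta\|_\infty-\Phi_\Delta(S)\in[0,2\|\Phi_\Delta\|_\infty].$$
Given $S$, declare the long sets *active* independently, with probabilities $1-e^{-\psi_\Delta}$. The origin lies in an active set with probability at most $2\sum_{\text{long }\Delta\ni0}\|\Phi_\Delta\|_\infty$. This tends to zero as $R\to\infty$.

Next take independent uniform noise $U$, and let $\pi(t)$ be the site minimizing $U$ in $t+Q_L$. The cells are the nearest-neighbor connected components of the level sets of $\pi$. They are finite. If the minimum over $Q_{L+R}$ lies in $Q_{L-R}$, then $Q_R\subset C(0)$. This has probability tending to one as $L\to\infty$.

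Let $D$ be the set of sites $t$ that lie in an active set or satisfy $t+Q_R\not\subset C(t)$. Off $D$, let $W_t$ be blank. On $D$, let $W_t$ record $S_t$ and which neighbors of $t$ share its cell. Then $W$ determines the cells, and its alphabet does not depend on $R$ or $L$. Taking $R$ and then $L$ large gives property 1.

For property 2, fix a finite set $\Lambda$. Condition on the cells, on $S_{\Lambda^c}$, and on the activity of all sets disjoint from $\Lambda$. Almost surely only finitely many active sets meet $\Lambda$. By the Gibbs property, the joint conditional weight of $S_\Lambda$ and these active sets is proportional to
$$\prod_{\substack{\Delta\text{ short}\\ \Delta\cap\Lambda\ne\emptyset}}e^{-\Phi_\Delta}\ \prod_{\substack{\Delta\text{ active}\\ \Delta\cap\Lambda\ne\emptyset}}\bigl(e^{\psi_\Delta}-1\bigr),$$
since each inactive long set contributes $e^{\psi_\Delta}e^{-\psi_\Delta}=1$.

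Now condition on all activities as well, which fixes $D$. There are only countably many finite sets, so we may take $\Lambda$ to be the union of the sets $C\setminus D$ over finitely many cells. The second product is then empty. A short set that meets $C\setminus D$ lies inside $C$. The conditional law therefore factors over the cells, and the factor for $C$ depends only on $C$, $C\cap D$, and $S_{C\cap D}$.

These data are determined by $W$, and $W$ is determined by what we conditioned on. Hence the words $S_C$ are independent given $W$. Any site outside $C$ but within distance $m$ of it belongs to $D$. So $X_C$ is a function of $(S_C,W)$, and property 2 follows.

For property 3 we use the standard fact that zero-entropy factors are measurable with respect to the tail of $S$. To recall the proof, let $\zeta$ be a finite-valued function of $Z$, and let $\sigma=S_{Q_a}$. Let $\sigma^-$ collect the translates of $\sigma$ by the lexicographically negative elements of $n\mathbb Z^d$. Since $Z$ has zero entropy, Pinsker's formula gives $H(\sigma\mid\sigma^-,Z)=H(\sigma\mid\sigma^-)$. Therefore
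$$H(\zeta\mid\sigma^-)=H(\zeta\mid\sigma,\sigma^-)\le H(\zeta\mid\sigma).$$
Letting $n\to\infty$ and then $a\to\infty$ shows that $\zeta$ is determined by $S$ outside any finite box.

Given $W$, the field $S$ is a product over finite cells. Its tail events thus have conditional probability zero or one, and $W$ determines $Z$. ∎

## Appendix B: Proof of Lemma 2

The law of $\varphi(X)$ is ergodic with positive entropy, so it has no atoms. For large $n$, every word on $Q_n$ is therefore so rare that its indicator has entropy below $h/6$. The indicator processes of these words jointly generate $\varphi(X)$, so one of them has positive entropy rate. Call it $N$.

Pass to $Q_n$-windows, so that $N_t=\mathbf 1\{\varphi(X_t)=a\}$. The new $X$ is again a target; call its alphabet $\mathcal A$. Take a screen from Lemma 1 and adjoin $N$ to it, obtaining $W$. Since $N_C$ is a function of $X_C$, the words $X_C$ remain independent given $W$. Write $\mu_C$ for their conditional laws.

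We now use a standard construction of small sample spaces [17]. Consider the laws on the support of $\mu_C$ that agree with $\mu_C$ on every set of $\min(k,|C|)$ sites. They form a nonempty polytope, cut out of a nonnegative orthant by at most $(|\mathcal A||C|)^k$ linear equations. Its lexicographically least point $\widetilde\mu_C$ is a vertex, so it is supported on at most $(|\mathcal A||C|)^k$ words. This choice is measurable and commutes with translations.

Sample $\widetilde X_C$ from $\widetilde\mu_C$, using fresh noise at the first site of $C$. Property 1 is immediate. Property 3 holds because every word in the support of $\mu_C$ has the indicator pattern $N_C$.

To bound the entropy, count the possible words of $\widetilde X$ in a large box, given $W$. The expected fraction of sites whose cells leave the box tends to zero. Hence
$$h(\widetilde X)\le\epsilon+\frac h6+\mathbb E\min\Bigl\{\log|\mathcal A|,\ \frac{k\log(|\mathcal A||C(0)|)}{|C(0)|}\Bigr\}.$$
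By Lemma 1, the last term tends to zero with $\epsilon$. This gives property 2. ∎

## Appendix C: Proof of Lemma 3

Choose positive $\eta_j\to0$ so small that, on every box $Q$, a Hamming ball of radius $4\eta_j|Q|$ in the alphabet of $V$ contains at most $\exp(\kappa\rho_{j+1}|Q|)$ words.

We construct by induction the process $b^j$, an equivariant decoder producing an estimate $\widehat V^j$, and an event $E_j$ with $\Pr(E_j)\le\eta_j$. The event $E_j$ will not depend on $O$. Outside it, $\widehat V^j_0=V_0$ for every admissible $O$. Since $\eta_j\to0$, this proves the lemma.

**Encoding.** Fix $j$ and take $n$ large. For a word $v$ on $Q_{2n}$ and $t\in Q_n$, let $v[t]$ be its restriction to $t+Q_n$, translated to $Q_n$. For a binary function $\chi$ on such windows, put $b^j_t=\chi(V_{t+Q_n})$. From now on $v=V_{Q_{2n}}$ is the true word, and $M$ is the number of class-$j$ slots in $Q_n$.

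**Decoding.** The decoder begins with a list of words on $Q_{2n}$.

- For $j=1$, the list is a fixed set of at most $\exp(\kappa\rho_1|Q_{2n}|)$ words. By the Shannon–McMillan theorem, it can be chosen to contain $v$ with probability tending to one.
- For $j>1$, the list is the Hamming ball of radius $2\eta_{j-1}|Q_{2n}|$ about $\widehat V^{j-1}_{Q_{2n}}$.

A listed word $v'$ is *accepted* if $\chi(v'[t])=O_t$ at all but at most $M/16$ of the $M$ slots. The decoder outputs the central symbol of the first accepted word, or a default symbol if there is none.

**Correctness.** Call $v'$ a *rival* if $v'_0\ne v_0$ and either $j=1$ and $v'$ is listed, or $j>1$ and $v'$ is within distance $4\eta_{j-1}|Q_{2n}|$ of $v$. There are at most $\exp(\kappa\rho_j|Q_{2n}|)$ rivals. Let $E_j$ be the event that one of the following fails.

1. $M\ge\rho_j|Q_n|/2$, and at most $M/16$ of these slots are jammed.
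2. The windows $v[t]$, $t\in Q_n$, are distinct.
3. For $j=1$, the word $v$ is listed. For $j>1$, the event $E_{j-1}$ occurs at no more than $2\eta_{j-1}|Q_{2n}|$ sites of $Q_{2n}$.
4. Every rival $v'$ has $\chi(v'[t])\ne\chi(v[t])$ at more than $M/8$ of the slots.

Outside $E_j$, the true word is listed and accepted. Every listed word with the wrong central symbol is a rival, and conditions 1 and 4 reject it. So $\widehat V^j_0=V_0$.

**Probability of failure.** Conditions 1 and 3 hold with probability tending to one, by the ergodic theorem and the choice of the first list.

For condition 2, let $q<1$ be the largest atom of the IID coordinate of $V$. Revealing its symbols in lexicographic order shows that $\Pr(v[t]=v[t'])\le q^{|Q_n|}$ for $t\ne t'$. A union bound suffices.

For condition 4, choose the values of $\chi$ as independent fair bits. Fix a sample point satisfying conditions 1 and 2, and a rival $v'$. For each slot $t$, draw an arrow from $v[t]$ to $v'[t]$. Every window $t+Q_n$ contains the origin, so there are no loops. By condition 2, at most one arrow leaves each vertex. The cycles are therefore disjoint and have length at least two. Deleting one arrow from each leaves a forest with $M'\ge M/2$ edges.

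The indicators that $\chi$ differs across the edges of a forest are independent fair bits. By Hoeffding's inequality, at most $M/8\le M'/4$ of them equal one with probability at most
$$e^{-M'/8}\le e^{-M/16}\le\exp(-2\kappa\rho_j|Q_{2n}|),$$
where we used $|Q_{2n}|\le2^d|Q_n|$. Summing over rivals gives at most $\exp(-\kappa\rho_j|Q_{2n}|)$.

Thus the average of $\Pr(E_j)$ over $\chi$ tends to zero as $n\to\infty$. Some $n$ and $\chi$ give $\Pr(E_j)\le\eta_j$, completing the induction. ∎

## Appendix D: Proof of Lemma 4

We may assume $k\ge2$ and pass to windows as in Lemma 2. A counterfeit of the window process has consistent overlaps, because consistency is a two-point condition. Its central symbols then have all the asserted properties for the original $X$. Take $W$, $\widetilde X$, and $N$ from Lemma 2.

**A test.** The processes $\varphi(X)$ and $\varphi(\widetilde X)$ are ergodic and have different entropies, hence different laws. By the ergodic theorem, there is a binary test $\tau$ on words over some box $Q_u$ with
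$$\Pr\bigl(\tau(\varphi(X)_{Q_u})=1\bigr)+\Pr\bigl(\tau(\varphi(\widetilde X)_{Q_u})=0\bigr)<\tfrac1{64}.$$
Choose $w$ so that, except with probability below $1/64$, all cells meeting $Q_u$ lie in $Q_w$. Let $J$ be the union of these three failure events. Then $\Pr(J)<1/32$.

**Slots.** Choose $\beta>0$ so that the right side of Eq. (1) is below both $h/2$ and $h(\varphi(X))-h$. The event $\{\Pr(J\mid N)\le1/32\}$ is $N$-measurable and has positive probability. The system generated by $N$ is free, and hence nonatomic. This event therefore contains an $N$-measurable event $A$ such that
$$0<\Pr(A)<\beta/|Q_w|$$
and the boxes $t+Q_w$ around distinct occurrences of $A$ are disjoint. Split $A$ into $N$-measurable events $A_1,A_2,\dots$ of positive probability. Then $\Pr(J\mid A_j)\le1/32$ for every $j$. Set $c=\kappa\Pr(A_1)$.

**The processes.** Now let $Y_0$ be given. Build $(W,X,\widetilde X)$ from its factor $Z$ and noise independent of $Y_0$, and take further independent uniform noise $U$. The whole system is the product of $Y_0$ with an IID field, so it is ergodic. Choose a finite-valued generator $V$ of $Y_0$, and include a nontrivial finite-valued IID factor as one coordinate. Lemma 3 supplies the processes $b^j$.

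Give each cell $C$ a *mode* in $\{0,1\}$:

- If $C\subset t+Q_w$ for a slot $t$ of class $j$, its mode is $b^j_t$.
- Otherwise, its mode is $1$ exactly when $U<\theta$ at the first site of $C$.

Define $X^\theta_C=X_C$ in mode $0$ and $X^\theta_C=\widetilde X_C$ in mode $1$.

**Property 1.** The triple $(W,X,\widetilde X)$ is independent of $(Y_0,U)$ given $Z$, and $W$ determines $Z$. So the law of $(X,\widetilde X)$ given $(W,Y_0,U)$ is its law given $W$. All modes are fixed by $(W,Y_0,U)$. For $|F|\le k$, Lemma 2 therefore gives
$$\Pr(X^\theta_F=x\mid W,Y_0,U)=\prod_C\Pr(X_{F\cap C}=x_{F\cap C}\mid W)=\Pr(X_F=x\mid W).$$
Taking the conditional expectation given $Y_0$ yields $\Pr(X_F=x\mid Z)$.

**Property 2.** In either mode, the symbol $a$ appears in $\varphi(X^\theta)$ exactly where $N=1$. Thus $\varphi(X^\theta)$ determines all slots and their classes. At an unjammed slot $t$ of class $j$, every cell meeting $t+Q_u$ has mode $b^j_t$. Hence
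$$O_t:=\tau\bigl(\varphi(X^\theta)_{t+Q_u}\bigr)=b^j_t .$$
By Lemma 3, $\varphi(X^\theta)$ determines $V$, and so $Y_0$.

**Property 3.** Changing $\theta$ to $\theta'$ changes the mode of the origin's cell with probability at most $|\theta-\theta'|$. Outside the slot boxes, $X^0=X$ and $X^1=\widetilde X$. Those boxes cover the origin with probability below $\beta$. Equation (1) gives $h(X^1)<h$ and $h(\varphi(X^0))>h$. ∎

## Appendix E: The Structure Theorems on $\mathbb Z^d$

References [10] and [12] treat amenable groups. Thouvenot's theory [11] is written for $\mathbb Z$ and finite alphabets. General noise is covered by its closure under limits, since $K$ is a limit of processes that read only a finite quantization of the noise.

The passage to $\mathbb Z^d$ is the usual change of orbits [18]. Since $Y_0$ is free and ergodic, Dye's theorem gives a single ergodic transformation of $Y_0$ with the same orbits. It may be chosen to have zero entropy. Write its $n$th power as $y\mapsto T^{\alpha(n,y)}y$, where $n\mapsto\alpha(n,y)$ is a bijection from $\mathbb Z$ to $\mathbb Z^d$. The same formula lifts the transformation to every extension of $Y_0$.

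Given $y$, the two actions merely enumerate the translates of an observable in different orders. Those translates are IID and independent of $Y_0$ for one action exactly when they are for the other. Together with $Y_0$, they generate the same $\sigma$-algebra. Both the hypothesis and the conclusion of Thouvenot's theorem therefore transfer.
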